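# Nested Nyström: One Neuron Ranking for MLP Compression at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models can be made cheaper by deleting neurons from their MLP blocks. MoDeGPT (Lin et al., 2024) bounds the resulting error by a Nyström approximation error and keeps the top $k$ neurons of a ranking. The best general bound known for this problem, which we call $B_k$, comes from volume sampling. However, it holds in expectation, or for a set chosen separately for each $k$. In this paper, we determine the cost of reaching it with one fixed ranking. For every MLP and every fixed $\varepsilon>0$, there is a ranking whose first $k+O(\sqrt k)$ neurons have error at most $(1+\varepsilon)B_k$, for all $k$ simultaneously. If only $m$ widths are needed, $O(m)$ extra neurons suffice, whatever the dimension or spectrum. Both orders are optimal for every $\varepsilon<1/2$. With $O((k\log k)^{2/3})$ extra neurons, the factor $1+\varepsilon$ can be removed. The upper bounds are existence results and rest on a correlation inequality for the reconstruction error.

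## 1 Introduction

A trained language model is often deployed under several memory and latency budgets. Structured compression meets a budget by keeping some neurons of each MLP and refitting the down projection. The usual interface is a ranking: neurons are scored once, and each budget keeps a prefix. The compressed models then share their up projections, and the widths can be decided afterwards.

Lin et al. (2024) analyze this procedure in MoDeGPT. For the activation correlation $C$ and down matrix $W$, their Theorem 1 bounds the reconstruction error by

$$\|W\|_2^2\,\|C^{-1}\|_2\,\mathcal E_{\rm Nys}^2(C),$$

where $\mathcal E_{\rm Nys}$ is the Frobenius error of the Nyström approximation. Their Proposition 1 converts this into a spectral bound for the ridge leverage ranking. These bounds depend on $\|C^{-1}\|_2$, and the second requires the deleted neurons to have a small total score.

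For a single width $k$, volume sampling removes both restrictions and gives a bound $B_k$ that cannot be lowered in general. But good sets for different widths need not be nested. The standard ways to nest them multiply either the width by a constant or the error by the number of widths.

We show that a much smaller additive overhead is enough, and that it is needed. Our contributions are as follows:

- For any $m$ widths, we find nested sets with error at most $(1+\varepsilon)B_k$ and $O_\varepsilon(m)$ extra neurons. For all widths at once, the overhead is $O_\varepsilon(\sqrt k)$ (Theorem 1).
- We reach $B_k$ itself with overhead $O((k\log k)^{2/3})$ (Theorem 2). One ranking therefore matches, to leading order, the best known column count for every target rank and accuracy (Proposition 1).
- We prove that the orders $m$ and $\sqrt k$ are optimal for $\varepsilon<1/2$ (Theorem 3). The ridge leverage ranking can need an overhead of about half the layer (Proposition 2).

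## 2 Background and Related Work

We first review earlier work, then describe the MLP module and the single-width bound that serves as our benchmark.

### 2.1 Related Works

**Pruning.** Neuron selection followed by a least-squares refit is studied by Suzuki et al. (2020), El Halabi et al. (2022) and Lin et al. (2024). MatFormer (Devvrit et al., 2024) obtains nested MLPs through training. We take the trained network as given.

**Low-Rank Matrix Approximation.** Volume sampling was introduced by Deshpande et al. (2006) and applied to Nyström approximation by Belabbas and Wolfe (2009). Guruswami and Sinop (2012) showed that $\lceil r/\delta+r-1\rceil$ columns come within a factor $1+\delta$ of the best rank-$r$ error. This is still the reference guarantee; see Epperly et al. (2026, Theorem 12.2). Formulas for the expected error of a general target appear in Belhadji et al. (2020) and, for samples of random size, in Dereziński et al. (2020).

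**Nested Selection.** Randomly pivoted Cholesky (Chen et al., 2025) produces nested sets. Epperly (2026) shows that $O(r/\delta+r\sqrt{\log r})$ pivots give the factor $1+\delta$ in expectation. Grigori and Xue (2026) enlarge a selection by conditional determinantal sampling.

Two standard arguments give guarantees for all widths at once. The first takes unions of good sets of sizes $1,2,4,\dots$, as in incremental approximation (Chrobak et al., 2008). The second couples volume samples monotonically, which is possible by Borcea et al. (2009, Theorem 4.19), and averages the sum of the normalized errors. Table 1 compares them with our results.

**Table 1: Guarantees valid for all $k$ at once, in a layer with $n$ neurons.**

| Selection | One ranking | Error | Neurons kept |
|---|---|---|---|
| Best set for each width | no | $B_k$ | $k$ |
| Coupling and averaging | yes | $nB_k$ | $k$ |
| Doubling | yes | $B_k$ | $4k$ |
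| **Theorem 1** | yes | $(1+\varepsilon)B_k$ | $k+O_\varepsilon(\sqrt k)$ |
| **Theorem 2** | yes | $B_k$ | $k+O((k\log k)^{2/3})$ |

**Negative Dependence.** Our main tool is negative association (Feder and Mihail, 1992; Lyons, 2003; Borcea et al., 2009). Comparing the two conditionings on one element is a familiar use of it (Pemantle and Peres, 2014; Møller and O'Reilly, 2021). We take that element to be an output of the MLP. Our proof of Theorem 2 is also inspired by size-bias arguments for concentration (Ghosh and Goldstein, 2011).

### 2.2 The MLP Module

An MLP computes $\sigma(XW_U)W$, where $W\in\mathbb R^{n\times d_h}$ is the down matrix and $n$ is the number of neurons. Calibration inputs $X_i$ determine

$$C=\sum_i\sigma(X_iW_U)^\top\sigma(X_iW_U).$$

We assume $C\succ0$, as the bound of Lin et al. does, and $W\ne0$. The pair $(C,W)$ is otherwise arbitrary.

If the neurons in $S\subseteq[n]$ are kept, the optimal new down matrix is $C_{SS}^{-1}C_{S,:}W$ (Lin et al., 2024). Its squared reconstruction error is

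$$V(S)=\operatorname{tr}(W^\top R_SW),\qquad R_S=C-C_{:,S}C_{SS}^{-1}C_{S,:}.\tag{1}$$

Here $R_S\succeq0$ is the Nyström residual. Adding neurons never increases $V$, and $V([n])=0$.

### 2.3 The Single-Width Bound

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $C$, with orthonormal eigenvectors $u_i$. Put $g_i=\|W^\top u_i\|^2$ and $\Lambda_r=\sum_{i>r}\lambda_i$. Write $e_k$ for the $k$-th elementary symmetric polynomial of the eigenvalues, and $e_k^{(i)}$ for the same polynomial with $\lambda_i$ omitted.

**Definition 1.** Volume sampling is the law $\mu_k(S)=\det C_{SS}/e_k$ on sets of size $k$. Its error is $B_k=\mathbb E_{\mu_k}V$. We set $B_k=0$ for $k>n$.

The following known facts are rederived in Appendix A.1. For $0\le r\le k<n$,

$$B_k=\sum_i g_i\lambda_i\frac{e_k^{(i)}}{e_k}\ \le\ \|W\|_2^2\,\frac{k+1}{k+1-r}\,\Lambda_r.\tag{2}$$

In general no $k$-set does better than $B_k$. For example, when $C=I+\mathbf 1\mathbf 1^\top$ and $W=I$, all $k$-sets have the same error.

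This benchmark is already stronger than Proposition 1 of Lin et al., whose bound is

$$\|W\|_2^2\,\|C^{-1}\|_2\,\frac{\theta^2n^2}{k^2(1-\theta)^2}\sum_{i>k}\lambda_i^2 .$$

Here $\theta$ bounds the total score of the deleted neurons. Their proof needs $\theta<1$ and invokes McCurdy (2018), whose ridge parameter is $\Lambda_k/k$. For that parameter,

$$\theta\ge\sum_{i>k}\frac{\lambda_i}{\lambda_i+\Lambda_k/k}\ge\frac k{k+1}.$$

Their bound is then at least $n^2\|W\|_2^2\Lambda_k\ge nB_k$.

## 3 Nested Nyström Compression

We state the objective and then give two constructions. All proofs are in Appendix A.

### 3.1 Nested Reconstruction Objective

A *ranking* $\pi$ is an ordering of the neurons, and $\pi[k]$ denotes the set of its first $\min(k,n)$ elements. We seek a ranking with

$$V(\pi[k+L])\le(1+\varepsilon)B_k\quad\text{for all }k,$$

where the *overhead* $L$ is small compared with $k$. The down matrix is refitted at each width, as in (1). Any nested family of sets consists of prefixes of some ranking, so it is enough to construct nested sets.

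### 3.2 Constructions

**Compression with optimal overhead.** For $\varepsilon>0$, define

$$c_\varepsilon=\left\lceil\frac{\log(2+2/\varepsilon)}{\log(1+\varepsilon/2)}\right\rceil .$$

For $\varepsilon\le1$ this is $O(\varepsilon^{-1}\log(2/\varepsilon))$. Our main theorem says that each additional width costs at most $c_\varepsilon$ neurons.

**Theorem 1 (Nested MLP compression).** *Let $C\succ0$, $W$ and $\varepsilon>0$ be given.*

*(a) For any widths $k_1\le\dots\le k_m$, there are sets $S_1\subseteq\dots\subseteq S_m$ such that, for every $j$,*

$$|S_j|\le k_j+c_\varepsilon(j-1)\qquad\text{and}\qquad V(S_j)\le(1+\varepsilon)B_{k_j}.$$

*(b) There is a ranking $\pi$ such that, for every $k\ge1$ and every integer $k'\ge k+c_\varepsilon+\sqrt{8c_\varepsilon k}$,*

$$V(\pi[k'])\le(1+\varepsilon)B_k .$$

Taking $m=1$ and $\varepsilon\to0$ recovers the single-width guarantee $\min_{|S|=k}V(S)\le B_k$.

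The construction postpones every choice. It maintains the family $\mathcal A$ of all sets that contain a valid nested selection for the widths handled so far. This family is closed under taking supersets, and every such family satisfies

$$\mathbb E_{\mu_k}[V\mid\mathcal A]\le B_k\,\frac{\mu_{k+1}(\mathcal A)}{\mu_k(\mathcal A)}.$$

If the earlier constraints make the error large, then adding one neuron multiplies the probability of $\mathcal A$ by a constant. Each new constraint divides that probability by at most a constant. Since a probability cannot exceed one, the number of added neurons is at most proportional to the number of constraints.

**Compression with no loss in error.** The constant $c_\varepsilon$ diverges as $\varepsilon\to0$. A second construction handles $\varepsilon=0$ by adding a few neurons to a random nested family wherever its error is too large.

**Theorem 2 (Nested compression with factor one).** *There is an absolute constant $c_0$ with the following property. For every $C\succ0$ and $W$, there is a ranking $\pi$ such that, for every $k\ge1$ and every integer $k'\ge k+c_0(k\log(k+1))^{2/3}$,*

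$$V(\pi[k'])\le B_k .$$

### 3.3 A Spectral Guarantee for Every Down Matrix

The ranking of Lin et al. depends only on $C$. Applying Theorem 2 to the identity matrix in place of $W$ gives a ranking of the same kind.

**Proposition 1 (MLP compression error).** *Every $C\succ0$ has a ranking $\pi$ with the following property. Let $W$, $r\ge1$ and $\delta>0$ be arbitrary, and put $k=\lceil r/\delta+r-1\rceil$. Then*

$$V(\pi[k'])\le(1+\delta)\,\|W\|_2^2\sum_{i>r}\lambda_i\qquad\text{for all }k'\ge k+c_0(k\log(k+1))^{2/3}.$$

The bound contains no inverse of $C$ and makes no assumption on leverage scores. The number of neurons is $1+o(1)$ times the count of Guruswami and Sinop, whose set is chosen anew for each width.

## 4 Lower Bounds

### 4.1 Optimality of the Overhead

**Theorem 3 (Necessary overhead).** *Let $0\le\varepsilon<1/2$, and let $M\ge2$ be an integer with $\frac32(1-1/M)^2>1+\varepsilon$. For every integer $L\ge1$, there are a pair $(C,W)$ with $n\le5M^3L^2$ neurons and $m=M^2L+1$ widths $k_1<\dots<k_m<n$ such that no sets $S_1\subseteq\dots\subseteq S_m$ satisfy*

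$$|S_j|\le k_j+L\quad\text{and}\quad V(S_j)\le(1+\varepsilon)B_{k_j}\quad\text{for all }j.$$

In this instance $L=(m-1)/M^2$, and $L\ge\sqrt{k/(5M^3)}$ for every $k\le n$. Both parts of Theorem 1 therefore have the optimal order for each fixed $\varepsilon\in(0,1/2)$.

The instance consists of many blocks. Each block has one special neuron that must be kept at some early width. At the last width, the special neurons are the cheapest ones to delete, but a nested selection already contains all of them.

### 4.2 The Ridge Leverage Ranking

**Proposition 2 (Overhead of ridge leverage scores).** *For every odd $n\ge5$ and every $\Gamma>0$, there is $C\succ0$ such that, with $W=I$ and any ridge parameter $\lambda>0$, the ranking by the scores $[C(C+\lambda I)^{-1}]_{ii}$ satisfies $V(\pi[(n-1)/2])>\Gamma B_2$.*

Guarantees of the form in Section 3 thus require a different ranking from the one used in MoDeGPT.

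## 5 Conclusion

We strengthened the Nyström guarantee for MLP compression so that one fixed ranking meets the volume sampling bound at every width, up to a sublinear number of extra neurons. For any fixed error factor strictly between $1$ and $3/2$, the worst-case overhead is $\Theta(m)$ for $m$ widths and $\Theta(\sqrt k)$ for all widths. For the factor $1$, it lies between the orders $\sqrt k$ and $(k\log k)^{2/3}$.

# Supplementary Material

## A Proofs

We first fix notation and state the two published results that we use.

**Definition 2.** A family $\mathcal A$ of subsets of $[n]$ is *increasing* if it is closed under taking supersets. A function $f$ is increasing if $S\subseteq S'$ implies $f(S)\le f(S')$.

**Fact 1** (Borcea et al., 2009, Proposition 3.5, Theorem 4.9 and Corollary 4.18). *Let $K\succeq0$ have order $n+1$. Draw $Y\subseteq[n+1]$ with probability proportional to $\det K_{YY}$, either among all subsets or among those of one fixed size at most $\operatorname{rank}K$. This law is negatively associated. In particular, for every increasing family $\mathcal A$ on $[n]$,*

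$$\Pr(Y\cap[n]\in\mathcal A\mid n+1\in Y)\le\Pr(Y\cap[n]\in\mathcal A\mid n+1\notin Y),$$

*provided both conditioning events have positive probability.*

**Fact 2** (Strassen, 1965). *If two laws on subsets of $[n]$ satisfy $\nu(\mathcal A)\le\nu'(\mathcal A)$ for every increasing $\mathcal A$, then there is a coupling of $Y\sim\nu$ and $Y'\sim\nu'$ with $Y\subseteq Y'$.*

Let $a_1,\dots,a_n$ be the columns of $C^{1/2}$, and let $b_1,\dots,b_{d_h}$ be the columns of $C^{1/2}W$. Put $H=C^{-1}$, $G=WW^\top$ and $T=[n]\setminus S$. Equation (1) and block inversion give

$$V(S)=\sum_l\operatorname{dist}^2\big(b_l,\operatorname{span}\{a_i:i\in S\}\big)=\operatorname{tr}\big((H_{TT})^{-1}G_{TT}\big).\tag{3}$$

For $t>0$, we also use the law on all subsets of $[n]$ given by

$$\nu_t(S)=\frac{t^{|S|}\det C_{SS}}{\det(I+tC)}.$$

### A.1 Expected Errors and the Correlation Inequality

Expansion in principal minors gives

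$$\sum_St^{|S|}\det(H+zG)_{TT}=\det(tI+H+zG).$$

Differentiate at $z=0$ and multiply by $\det C$. By (3) and Jacobi's identity $\det C_{SS}=\det C\,\det H_{TT}$,

$$\sum_St^{|S|}\det C_{SS}\,V(S)=\sum_ig_i\lambda_i\prod_{j\ne i}(1+t\lambda_j).\tag{4}$$

The coefficient of $t^k$ gives the equality in (2). In particular, $B_k>0$ for $k<n$.

For the inequality in (2), use $g_i\le\|W\|_2^2$ and $\sum_i\lambda_ie_k^{(i)}=(k+1)e_{k+1}$. Every $(k+1)$-set has at least $k+1-r$ indices above $r$, so $(k+1-r)e_{k+1}\le\Lambda_re_k$. This proves (2).

**Lemma 1.** *For every increasing family $\mathcal A$ and $0\le k<n$,*

$$\mu_k(\mathcal A)\le\mu_{k+1}(\mathcal A),\tag{5}$$

$$\mathbb E_{\mu_k}[V\,\mathbf 1_{\mathcal A}]\le B_k\,\mu_{k+1}(\mathcal A).\tag{6}$$

*For every increasing function $f$ and $t>0$,*

$$\operatorname{Cov}_{\nu_t}(V,f)\le0.\tag{7}$$

*Proof.* Regard the $a_i$ as vectors in $\mathbb R^{n+1}$. For $b\in\mathbb R^{n+1}$, let $K$ be the Gram matrix of $a_1,\dots,a_n,b$, and put $\rho_b(S)=\operatorname{dist}^2(b,\operatorname{span}\{a_i:i\in S\})$. The principal minor of $K$ on $S\cup\{n+1\}$ equals $\det C_{SS}\,\rho_b(S)$.

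Apply Fact 1 with size $k+1$. Given $n+1\notin Y$, the law of $Y$ is $\mu_{k+1}$. Given $n+1\in Y$, the law of $Y\cap[n]$ is proportional to $\mu_k\rho_b$. Hence

$$\mathbb E_{\mu_k}[\rho_b\mathbf 1_{\mathcal A}]\le\mu_{k+1}(\mathcal A)\,\mathbb E_{\mu_k}\rho_b .$$

This also holds trivially when $\mathbb E_{\mu_k}\rho_b=0$. Choosing a unit vector $b$ orthogonal to all the $a_i$ gives (5). Summing over $b=b_l$ gives (6).

Applying Fact 1 to $tK$ with no size restriction gives, in the same way,

$$\mathbb E_{\nu_t}[V\mathbf 1_{\mathcal A}]\le\nu_t(\mathcal A)\,\mathbb E_{\nu_t}V .$$

An increasing function is a constant plus a nonnegative combination of indicators of increasing families. This proves (7). ∎

Since $-V$ is increasing, (5) also shows that $B_{k+1}\le B_k$.

### A.2 Proof of Theorem 1: Nested MLP Compression

**Part (a).** Widths $k_j\ge n$ are served by $S_j=[n]$, so assume $k_m<n$. Put

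$$\eta=\frac{\varepsilon}{2+2\varepsilon},\qquad q=(1+\varepsilon)(1-\eta)=1+\frac\varepsilon2,\qquad\mathcal G_j=\{S:V(S)\le(1+\varepsilon)B_{k_j}\}.$$

Start with $\ell_0=0$ and $\mathcal A_0=2^{[n]}$. For $j=1,\dots,m$, do the following.

1. Set $s_j=\max(k_j,\ell_{j-1})$.
2. Let $\ell_j$ be the least $\ell\in\{s_j,\dots,n\}$ with $\mu_\ell(\mathcal A_{j-1}\cap\mathcal G_j)\ge\eta\,\mu_\ell(\mathcal A_{j-1})$.
3. Let $\mathcal F_j$ be the family of sets of size $\ell_j$ in $\mathcal A_{j-1}\cap\mathcal G_j$.
4. Let $\mathcal A_j$ be the increasing family of all sets that contain a member of $\mathcal F_j$.

Step 2 is well defined, because $[n]\in\mathcal G_j$ and so $\ell=n$ qualifies.

Suppose $s_j\le\ell<\ell_j$. The test in step 2 fails at $\ell$, so the sets in $\mathcal A_{j-1}\setminus\mathcal G_j$ have mass at least $(1-\eta)\mu_\ell(\mathcal A_{j-1})$. Using $B_\ell\le B_{k_j}$ and (6), we obtain

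$$B_{k_j}\,\mu_{\ell+1}(\mathcal A_{j-1})\ge\mathbb E_{\mu_\ell}[V\mathbf 1_{\mathcal A_{j-1}}]\ge(1+\varepsilon)B_{k_j}(1-\eta)\,\mu_\ell(\mathcal A_{j-1}).$$

Thus $\mu_{\ell+1}(\mathcal A_{j-1})\ge q\,\mu_\ell(\mathcal A_{j-1})$. Together with (5) and step 2, this gives

$$\mu_{\ell_j}(\mathcal A_{j-1})\ge q^{\ell_j-s_j}\mu_{\ell_{j-1}}(\mathcal A_{j-1}),\qquad\mu_{\ell_j}(\mathcal A_j)\ge\eta\,\mu_{\ell_j}(\mathcal A_{j-1}).$$

Write $U_j=\sum_{i\le j}(\ell_i-s_i)$. By induction,

$$1\ge\mu_{\ell_j}(\mathcal A_{j-1})\ge\eta^{j-1}q^{U_j}\qquad\text{and}\qquad\mu_{\ell_j}(\mathcal A_j)>0 .$$

Therefore

$$U_j\le(j-1)\frac{\log(1/\eta)}{\log q}\le c_\varepsilon(j-1).$$

The widths are nondecreasing and $\ell_j=\max(k_j,\ell_{j-1})+(\ell_j-s_j)$. A second induction gives $\ell_j\le k_j+U_j$.

Finally, $\mathcal F_m$ is nonempty because $\mu_{\ell_m}(\mathcal A_m)>0$. Choose $S_m\in\mathcal F_m$. For $j=m,\dots,2$, the set $S_j$ belongs to $\mathcal A_{j-1}$, so it contains some $S_{j-1}\in\mathcal F_{j-1}$. These sets have the required sizes and errors.

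**Part (b).** Write $c=c_\varepsilon$. Apply (a) to the widths $k_j=cj(j+1)/2$, with $m$ large enough that $k_m\ge n$. Let $\pi$ have every $S_j$ as a prefix, and put $k_0=0$.

The claim is trivial for $k>n$. For $1\le k\le n$, choose $j$ with $k_{j-1}<k\le k_j$. Then $k_j\le k+cj$ and $c(j-1)^2\le2k$. It follows that

$$|S_j|\le k+c+2c(j-1)\le k+c+\sqrt{8ck}\le k'.$$

Hence $V(\pi[k'])\le V(S_j)\le(1+\varepsilon)B_{k_j}\le(1+\varepsilon)B_k$. ∎

### A.3 Proof of Theorem 2 and Proposition 1: Compression with Factor One

By (4),

$$F(t):=\mathbb E_{\nu_t}V=\sum_i\frac{g_i\lambda_i}{1+t\lambda_i}.$$

This function is convex and $F'<0$. Under $\nu_t$, the generating function of $|S|$ is $\prod_i(1+zt\lambda_i)/(1+t\lambda_i)$. So $|S|$ is distributed as a sum of independent Bernoulli variables, with mean

$$D(t)=\sum_i\frac{t\lambda_i}{1+t\lambda_i}$$

and variance at most $D(t)$. The function $D$ increases strictly from $0$ to $n$, and $D(t)/t$ is decreasing. Differentiating the definition of $\nu_t$ gives, for any $f$,

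$$t\frac{d}{dt}\mathbb E_{\nu_t}f=\operatorname{Cov}_{\nu_t}(f,|S|).\tag{8}$$

**Lemma 2.** *If $k\ge1$ and $D(t)\ge k+1$, then $F(t)\le B_k$.*

*Proof.* The hypothesis implies $k+1<n$. Let $t_*=e_k/e_{k+1}$. The recursion $e_k=e_k^{(i)}+\lambda_ie_{k-1}^{(i)}$ and Newton's inequality give

$$e_k^{(i)}e_k-e_{k-1}^{(i)}e_{k+1}=(e_k^{(i)})^2-e_{k-1}^{(i)}e_{k+1}^{(i)}\ge0 .$$

Thus $e_{k-1}^{(i)}\le t_*e_k^{(i)}$, and so $e_k\le(1+t_*\lambda_i)e_k^{(i)}$. By (2), $F(t_*)\le B_k$. The same inequality gives

$$D(t_*)\le t_*\sum_i\lambda_i\frac{e_k^{(i)}}{e_k}=k+1.$$

Hence $t\ge t_*$ and $F(t)\le F(t_*)\le B_k$. ∎

**Lemma 3.** *For $0<s<t$, let $\tau(S)=\min\{|Z|:V(S\cup Z)\le F(s)\}$. Then $\mathbb E_{\nu_t}\tau\le t/(t-s)$.*

*Proof.* We have $\tau(S)\le\tau(S\cup\{i\})+1$, so the function $|S|+\tau(S)$ is increasing. By (7) and (8),

$$\operatorname{Cov}_{\nu_t}(V,\tau)\le-\operatorname{Cov}_{\nu_t}(V,|S|)=-tF'(t).$$

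On the other hand, $\tau(S)>0$ implies $V(S)>F(s)$. By this and the convexity of $F$,

$$\operatorname{Cov}_{\nu_t}(V,\tau)=\mathbb E_{\nu_t}[(V-F(t))\tau]\ge(F(s)-F(t))\,\mathbb E_{\nu_t}\tau\ge-(t-s)F'(t)\,\mathbb E_{\nu_t}\tau .$$

Divide by $-(t-s)F'(t)>0$. ∎

*Proof of Theorem 2.* For $j\ge1$, put

$$n_j=j^3\log^2(j+1),\qquad\Delta_j=j^2\log^2(j+1),$$

with natural logarithms. Let $J$ be the largest index with $n_J<n$. For $j\le J$, define $t_j$ by $D(t_j)=n_j$. Since $D(t)/t$ is decreasing,

$$\frac{t_{j-1}}{t_j}\le\frac{n_{j-1}}{n_j}\le\frac{j-1}j\qquad(2\le j\le J).\tag{9}$$

For the down matrix $H^{1/2}$, the error in (3) equals $n-|S|$. Applying (7) to that matrix and using (8) shows that $\nu_t(\mathcal A)$ is nondecreasing in $t$ for every increasing $\mathcal A$. This is also a case of the domination theorem of Lyons (2003). Applying Fact 2 to consecutive pairs and composing the couplings gives random sets $Y_1\subseteq\dots\subseteq Y_J$ with $Y_j\sim\nu_{t_j}$.

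For $2\le j\le J$, let $Z_j$ be a smallest set with $V(Y_j\cup Z_j)\le F(t_{j-1})$. Lemma 3 and (9) give $\mathbb E|Z_j|\le j$. Since $\operatorname{Var}|Y_j|\le n_j$,

$$\mathbb E\sum_{j=2}^J\left(\frac{|Z_j|}{\Delta_j}+\frac{(|Y_j|-n_j)^2}{\Delta_j^2}\right)\le\sum_{j=2}^\infty\frac2{j\log^2(j+1)}=:\beta<\infty.$$

Fix an outcome for which the sum on the left is at most $\beta$. The sets $S_j=Y_j\cup Z_2\cup\dots\cup Z_j$ are nested. Because $\Delta_j$ is increasing, they satisfy

$$|S_j|\le n_j+(\beta+\sqrt\beta)\Delta_j,\qquad V(S_j)\le F(t_{j-1}).$$

Let $\pi$ have these sets as prefixes.

Given $k\ge1$, let $j$ be the least index with $n_{j-1}\ge k+1$. Since $n_1<1$, we have $j\ge3$ and $n_{j-2}<k+1$. With absolute implied constants, $n_j=O(n_{j-2})$ and $n_j-n_{j-2}=O(\Delta_j)$. Therefore

$$n_j\le k+O(\Delta_j),\qquad\Delta_j=(n_j\log(j+1))^{2/3}=O\big((k\log(k+1))^{2/3}\big).$$

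If $j\le J$, the prefix $S_j$ has size at most $k+O(\Delta_j)$, and its error is at most $B_k$ by Lemma 2. If $j>J$, then $n\le n_j\le k+O(\Delta_j)$, and the full set has error zero. ∎

*Proof of Proposition 1.* Take the ranking of Theorem 2 for the pair $(C,I)$. The claim is trivial if $k\ge n$. Otherwise $r\le k<n$, and (1) and (2) give, for any $W$,

$$V(\pi[k'])\le\|W\|_2^2\operatorname{tr}R_{\pi[k']}\le\|W\|_2^2\Big(1+\frac r{k+1-r}\Big)\Lambda_r\le(1+\delta)\|W\|_2^2\Lambda_r .\qquad∎$$

### A.4 Proof of Theorem 3: Necessary Overhead

**The instance.** Put $h=ML$ and $N=Mh$. There are $N$ blocks of $4h+1$ neurons, so $n=N(4h+1)\le5M^3L^2$. Each block has one *special* neuron and two groups of $2h$ *ordinary* neurons.

Within a block, let $v_0$ be the coordinate vector of the special neuron. Let $v_1,v_2$ be the indicator vectors of the two groups, divided by $\sqrt{2h}$. Define the orthonormal vectors

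$$y_1=\frac{v_1+v_2+2v_0}{\sqrt6},\qquad y_2=\frac{v_1-v_2}{\sqrt2},\qquad y_3=\frac{v_1+v_2-v_0}{\sqrt3}.$$

Let $Q$ be the projection onto their orthogonal complement, which has dimension $4h-2$. For $0<x<1$ and $j=1,\dots,N$, set

$$C_j=x^{4j}\big(Q+6y_1y_1^\top\big)+x^{4N+4}y_2y_2^\top+x^{4N+5}y_3y_3^\top,$$

$$G_j=x^{-2j}\big(xQ+\tfrac16y_1y_1^\top\big)+x^{-2N-2}y_2y_2^\top.$$

Take $C=\bigoplus_jC_j$, $G=\bigoplus_jG_j$ and $W=G^{1/2}$. The $m=N+1$ widths are

$$k_j=(j-1)(4h-1)+h\quad(1\le j\le N),\qquad k_{N+1}=n-h.$$

All asymptotic notation below refers to $x\to0$ with $M$ and $L$ fixed.

**Errors within a block.** The error $V$ is the sum of the block errors $V_j$. The matrices $C_j$ and $G_j$ commute. In decreasing order, the squared singular values of $C_j^{1/2}G_j^{1/2}$ are $x^{2j}$, then $x^{2j+1}$ with multiplicity $4h-2$, then $x^{2N+2}$, then $0$. The Eckart–Young theorem gives

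$$V_j\ge x^{2j+1}\quad\text{if at most }4h-2\text{ neurons of block }j\text{ are kept},\tag{10}$$

$$V_j\ge x^{2N+2}\quad\text{if at most }4h-1\text{ neurons of block }j\text{ are kept}.\tag{11}$$

Next, suppose that the special neuron is deleted and at most $h+L$ ordinary neurons are kept. Put

$$\alpha=\frac{h+L}{2h}=\frac12\Big(1+\frac1M\Big),\qquad w=\frac{y_1}{\sqrt6}.$$

Since $G_j\succeq x^{-2j}ww^\top$, we have $V_j\ge x^{-2j}\min_\xi(w-\xi)^\top C_j(w-\xi)$, where $\xi$ ranges over vectors supported on the kept neurons.

For such a vector, write $\gamma=(v_1+v_2)^\top\xi$. Cauchy–Schwarz gives

$$\gamma^2\le\alpha\|\xi\|^2,\qquad(v_1^\top\xi)^2+(v_2^\top\xi)^2\le\alpha\|\xi\|^2 .$$

As $v_0^\top\xi=0$, it follows that $\|Q\xi\|^2\ge(1-\alpha)\|\xi\|^2\ge\frac{1-\alpha}{\alpha}\gamma^2$. Therefore

$$x^{-4j}(w-\xi)^\top C_j(w-\xi)\ge\|Q\xi\|^2+(1-\gamma)^2\ge\frac{1-\alpha}\alpha\gamma^2+(1-\gamma)^2\ge1-\alpha .$$

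In this case, then,

$$V_j\ge\tfrac12(1-1/M)\,x^{2j}.\tag{12}$$

Finally, suppose that the only deleted neuron of block $j$ is an ordinary neuron $i$. Its squared coordinates in $y_2$ and $y_3$ are $1/(4h)$ and $1/(6h)$. By (3),

$$V_j=\frac{(G_j)_{ii}}{(C_j^{-1})_{ii}}=\Big(\frac32+o(1)\Big)x^{2N+3}.\tag{13}$$

**The benchmark.** The $i$-th term of the sum in (2) is at most $g_i\lambda_i$, and also at most $g_ie_{k+1}/e_k$.

Let $k=k_j$ with $j\le N$. The leading monomials of $e_k$ contain all $(j-1)(4h-1)$ eigenvalues of order larger than $x^{4j}$, and $h$ of the $4h-1$ eigenvalues of order $x^{4j}$. Those of $e_{k+1}$ contain $h+1$ of the latter, so $e_{k+1}/e_k=O(x^{4j})$. The terms of (2) fall into three classes.

- Eigenvalues of order larger than $x^{4j}$ have $g_i=O(x^{-2j+2})$. They contribute $O(x^{2j+2})$.
- The eigenvalue $6x^{4j}$ has $g_i\lambda_i=x^{2j}$, and
$$\frac{e_k^{(i)}}{e_k}\longrightarrow\frac{\binom{4h-2}h}{\binom{4h-2}h+6\binom{4h-2}{h-1}}=\frac1{1+6h/(3h-1)}\le\frac13 .$$
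- All other eigenvalues have $g_i\lambda_i=O(x^{2j+1})$.

Consequently,

$$B_{k_j}\le\big(\tfrac13+o(1)\big)x^{2j}\qquad(j\le N).\tag{14}$$

Now let $k=n-h$. The $N$ smallest eigenvalues equal $x^{4N+5}$, and all others have larger order. Hence

$$\frac{e_{k+1}}{e_k}=(1+o(1))\frac{\binom N{h-1}}{\binom Nh}x^{4N+5}=(1+o(1))\frac h{N-h+1}x^{4N+5}.$$

Since $\sum_ig_i=\operatorname{tr}G=(1+o(1))Nx^{-2N-2}$ and $N=Mh$,

$$B_{k_{N+1}}\le(1+o(1))\frac h{1-1/M}\,x^{2N+3}.\tag{15}$$

**The contradiction.** Fix $x$ sufficiently small, and suppose that nested sets with the stated sizes and errors exist.

Let $j\le N$. By (14), $V(S_j)=O(x^{2j})$. By (10), $S_j$ must then contain at least $4h-1$ neurons of each earlier block. This leaves at most $h+L$ neurons for block $j$. If the special neuron of block $j$ were missing, (12) and (14) would give

$$V(S_j)/B_{k_j}\ge\tfrac32(1-1/M)-o(1)>1+\varepsilon .$$

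So $S_j$ contains that neuron. By nestedness, $S_{N+1}$ contains every special neuron.

By (15) and (11), $S_{N+1}$ misses at most one neuron in each block. It misses at least $h-L=h(1-1/M)$ neurons in total, all of them ordinary. Now (13) and (15) give

$$V(S_{N+1})/B_{k_{N+1}}\ge\tfrac32(1-1/M)^2-o(1)>1+\varepsilon,$$

a contradiction. ∎

### A.5 Proof of Proposition 2: Ridge Leverage Scores

Write $n=2p+1$, and let $P_s=\mathbf 1\mathbf 1^\top/s$ have order $s$. Take $C=(P_p\oplus P_{p+1})+xI$ with $x>0$. With $\phi(z)=z/(z+\lambda)$, each neuron in the block of size $s$ has score

$$\phi(x)+\frac{\phi(1+x)-\phi(x)}s .$$

For every $\lambda>0$, the top $p$ neurons therefore form the first block. Their error is the trace of the second block, which exceeds $1$. By (2) with $r=k=2$, we have $B_2\le3(n-2)x$. Choosing $x<1/(3n\Gamma)$ completes the proof. ∎

## B Limitations

**Computation.** Theorems 1 and 2 prove that good rankings exist. A proposed ranking can be checked in polynomial time from (1) and (2), but we give no polynomial-time algorithm for finding one, and we report no experiments. As in Lin et al. (2024), the error is measured on the calibration data of one module.

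**Range of optimality.** We do not determine the optimal dependence on $\varepsilon$, and for $\varepsilon=0$ the exponents $1/2$ and $2/3$ do not match. Theorem 3 uses ill-conditioned $C$ and $W$. It does not exclude a smaller overhead when $W=I$ or when $\varepsilon\ge1/2$.
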